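# Computational Hardness of Partial $q^\pi$-Realizability When the Greedy Policy Set Contains an Optimal Policy and Omits One Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP is partially $q^\pi$-realizable if every policy in a given set has an action-value function that is linear in $d$ known features. Karimi and Tan introduced this setting and asked whether enlarging the set beyond the optimal policy removes the computational hardness of $q^*$-realizability. Their policy set need not contain a policy that is optimal at every state, so their reduction leaves this case open. We settle it for greedy policy sets with stage-dependent weights, given a generative model and a core set that covers the features. If the greedy policies use all $d$ features, a standard algorithm runs in polynomial time. We prove that if they omit a single feature, then the randomized Exponential Time Hypothesis (rETH) implies a lower bound of $2^{\Omega(d)}$, even when the set contains a policy that is optimal everywhere. The hard instances have three actions, deterministic transitions and horizon $H=\mathrm{poly}(d)$. For such instances the exponent is tight up to a logarithmic factor. With two actions, deterministic transitions, $d=H^3$ and no limit on the number of omitted features, we show that the optimal running time under rETH is $2^{\Theta(\sqrt{H\log d})}$.

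## 1 Introduction

Linear function approximation aims to make the cost of reinforcement learning (RL) depend on the number of features $d$ and not on the number of states. Whether it succeeds depends on which value functions the features represent. Under $q^\pi$-*realizability* they represent the action values of all policies, and planning with a simulator takes polynomial time [YHA+22]. Under $q^*$-*realizability* they represent only the optimal action values, and planning is computationally hard [KLLM22, KLL+23].

Karimi and Tan [KT25] proposed *partial $q^\pi$-realizability* to study the range between these assumptions. Only the policies in a given set $\Pi$ must have linear action values. They proved hardness for greedy and softmax policy sets by a reduction from Max-3SAT.

**Motivating Questions.** Partial realizability strengthens $q^*$-realizability when $\Pi$ contains a policy that is optimal at *every* state. The set in [KT25] is only guaranteed to contain a policy that is optimal from the initial state. In their Example 4.1, the partial assignments $(0,1)$ and $(1,0)$ require opposite actions, yet each policy in the set treats them alike. Their second motivating question therefore remains open in the following form.

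> *Q1: Does RL become tractable when all policies in $\Pi$ have linear action values and one of them is optimal at every state?*

They also ask what happens when the policies and the value functions share their features. This suggests a way to locate the boundary of tractability.

> *Q2: How many of the value features can the policies omit before the problem becomes hard?*

**Main Contributions.** We study greedy policy sets with stage-dependent weights. The learner has a generative model and is given a core set that covers all feature vectors, so it does not need to explore.

Under rETH, the answer to Q1 is no and the answer to Q2 is none. With no feature omitted, the problem takes polynomial time by a known argument (Proposition 3.1). With one feature omitted and three actions, it needs time $2^{\Omega(d)}$ at polynomial horizon (Theorem 3.1). This holds even when transitions are deterministic and, at each stage, one action is optimal in all states. The same lower bound holds for shared features if realizability may fail on a $2^{-d}$ fraction of the greedy parameters (Corollary 3.1).

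We also determine the dependence on the horizon for two actions and deterministic transitions, in the regime $d=H^3$ of [KT25]. With arbitrary policy features, the optimal running time under rETH is $2^{\Theta(\sqrt{H\log d})}$ (Theorem 3.2).

The nearly matching algorithms use the linearity of $q^*$ only. In both regimes, therefore, realizability of the other policies improves the worst-case exponent by at most a logarithmic factor.

## 2 Preliminaries

**Markov Decision Process.** We consider finite MDPs with stages $h\in[H]$, disjoint state sets $\mathcal S_h$, an initial state $s_1$ and $\kappa$ actions. Rewards are nonnegative and may be random, with mean $\bar r(s,a)$. The return from any state lies in $[0,1]$. We write $v^\pi,q^\pi,v^*,q^*$ for the usual value functions.

A policy is *optimal everywhere* if $v^\pi(s)=v^*(s)$ for all $s$. It is *blind* if its action distribution depends only on the stage.

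The learner can sample a reward and a next state at any state-action pair. It must succeed with probability $9/10$. It may output any policy, and the time to evaluate that policy at a state counts toward its running time.

**Linear Function Approximation.** Given $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, a policy $\pi$ is *realizable* if there are $\theta_1,\dots,\theta_H$ with $q^\pi(s,a)=\langle\phi(s,a),\theta_h\rangle$ on $\mathcal S_h\times\mathcal A$. As in [KT25], the weights may depend on the stage.

**Definition 2.1 (Core set).** A core set lists at most $3d$ state-action pairs per stage, such that every feature vector of that stage is a linear combination of their features with coefficients of $\ell_1$-norm at most $\Lambda=256d$.

The constants are unimportant. A barycentric spanner [AK08] is a core set, so one always exists. Supplying one can only help the learner.

**Satisfiability and rETH.** The hypothesis rETH [DHM+14] states that for some $\alpha>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\alpha v})$.

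An *exact system* has $n$ Boolean variables and $m\le n$ equations. Each equation says that exactly one of three literals on distinct variables is true. Every variable occurs in some equation.

**Lemma 2.1.** *Consider the problem of distinguishing exact systems with one solution from those with none. It has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, it has no randomized $O(2^{\alpha_0 n})$-time algorithm, for some $\alpha_0>0$.*

Appendix B derives this from standard results.

## 3 Problem Statement and Main Results

### 3.1 Problem Statement and Definitions

**Definition 3.1 (Greedy policy set).** Given policy features $\psi:\mathcal S\times\mathcal A\to\mathbb R^{d'}$, the set $\Pi^g(\psi)$ consists of the policies
$$\pi(s)=\arg\max_a\,\langle\psi(s,a),\theta'_h\rangle\qquad(s\in\mathcal S_h)$$
for all $\theta'_1,\dots,\theta'_H\in\mathbb R^{d'}$. Ties go to the lowest index.

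This is the greedy set of [KT25] with one block of parameters per stage, as in their reduction.

> **Complexity Problem** OptLinear-$\kappa$-RL
>
> *Input:* A generative model of an MDP with $\kappa$ actions, features $\phi$ and $\psi$, and a core set for $\phi$.
>
> *Promise:* Every policy in $\Pi^g(\psi)$ is realizable, and one of them is optimal everywhere.
>
> *Goal:* Output a policy $\pi$ with $v^\pi(s_1)\ge v^*(s_1)-\epsilon$.

### 3.2 Main Results: Hardness of Solving OptLinear-$\kappa$-RL

We first record the tractable case. It follows from policy search by dynamic programming [BKNS03] with the extrapolation argument of [DKWY20, LSW20].

**Proposition 3.1 (No omitted feature).** *If $\psi=\phi$, then OptLinear-$\kappa$-RL can be solved in time $\mathrm{poly}(d,H,\kappa,1/\epsilon)$, even with stochastic transitions.*

Let $\phi^-$ denote $\phi$ without its last coordinate. Our main result is the following.

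**Theorem 3.1 (One omitted feature).** *Consider OptLinear-3-RL with $\psi=\phi^-$ and $\epsilon=1/4$.*

*(a) It has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) Under rETH, there is $\alpha>0$ such that no randomized algorithm solves it in time $O(2^{\alpha d})$.*

*Both statements hold on instances with all of the following properties:*

- *Transitions are deterministic and $H=O(d^6)$.*
- *A blind policy is optimal everywhere.*
- *Features lie in $[0,1]^d$, and every blind policy is realizable with polynomially bounded weights.*
- *The learner is given the program of the simulator.*

The construction also shows that Proposition 3.1 tolerates almost no exceptions to realizability.

**Corollary 3.1 (Shared features).** *Statements (a) and (b) hold with $\psi=\phi$ if realizability is promised only for a set of parameters $(\theta'_h)_h$ that has standard Gaussian measure at least $1-2^{-d}$ and includes a policy that is optimal everywhere. Here the value weights may be exponentially large.*

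The second theorem concerns the horizon. Its policy set is the one used in the reduction of [KT25], and it may omit many features.

**Theorem 3.2 (Dependence on the horizon).** *Consider OptLinear-2-RL with deterministic transitions, $d=H^3$ and $\epsilon=1/4$. It can be solved in time $2^{O(\sqrt{H\log d})}$. Under rETH, there is $\alpha>0$ such that no randomized algorithm solves it in time $O(2^{\alpha\sqrt{H\log d}})$. The lower bound holds even when $\Pi^g(\psi)$ is the set of deterministic blind policies and all blind policies are realizable.*

The upper bounds are versions of those in [KLL+23].

**Proposition 3.2.** *Suppose transitions are deterministic, $\kappa$ is constant, $d\ge2$, $q^*$ is linear and a core set is given. An $\epsilon$-optimal policy can be found in time $\mathrm{poly}(d,1/\epsilon)\,2^{O(\sqrt{H\log d})}$, and also in time $(dH/\epsilon)^{O(d)}$.*

Thus the instances of Theorem 3.1 can be solved in time $2^{O(d\log d)}$.

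**Remark 3.1 (Softmax policies).** Softmax policies whose features depend only on the stage and action are blind, and they approximate every deterministic blind policy. Both lower bounds therefore hold for this softmax set too, with the optimal policy in its closure. The statement about a single omitted feature is proved only for greedy sets.

Section 4 proves Theorem 3.1 and Corollary 3.1. Appendix C proves Theorem 3.2, and Appendix D proves the two propositions.

## 4 Proof of Theorem 3.1

### 4.1 An Overview of the Proof

Let $E$ be an exact system with unique solution $w$. In our MDP, actions make claims about the values of variables. We want truthful claims to be optimal after any history. A reward that counts satisfied constraints fails this test, because a second false claim can repair the damage done by the first.

We use *tickets* to discourage false claims. A ticket on $(j,b)$ should be worth its face value if $w_j=b$, and nothing otherwise. The agent must buy a few tickets on each claim that it chooses to make.

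The simulator does not know $w$, so it cannot redeem tickets directly. It instead holds a *trial*, in which the agent supports its ticket by reciting a solution many times. Each inconsistency slightly reduces the payout.

By the triangle inequality, a false claim cannot reduce the number of inconsistencies if all later claims are true. It can only postpone one, and postponing gains a second-order amount. So all trials in a round can be kept honest using new tickets on a scale 16 times smaller than the old ones. After $n$ rounds, the tickets are small enough for the simulator to redeem them by guessing $w$.

**Step-1: Polynomial construction of $M_E$.** We build the MDP, its features and its core set without knowing $w$.

**Step-2: Optimality of the truthful policy.** A potential function shows that a blind policy is optimal everywhere.

**Step-3: Algorithmic connection.** An RL algorithm for $M_E$ decides whether $E$ has a solution.

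### 4.2 An In-depth Look at Step-1: Polynomial Construction of $M_E$

#### 4.2.1 Register MDPs

A *register MDP* carries a vector $z\in\mathbb R^D$. For each stage and action, both the next vector and the mean reward are affine functions of $z$.

Fix a base point $z^0$. Every stage has $D+1$ *core states*, with vectors $z^0$ and $z^0+e_i/128$ for $i\in[D]$. A state is a history: it consists of $s_1$ or a core state, followed by a sequence of actions.

**Lemma 4.1.** *Suppose all registers and all returns lie in $[0,1]$.*

*(a) For every blind $\pi$, the value $v^\pi$ at each stage is affine in $z$, with coefficients of size $O(D)$.*

*(b) Suppose $\kappa\le3$, $d>D$, and $\phi(s,a)$ is affine in $z$ for each stage and action. Then the core states, paired with all actions, form a core set.*

*Proof.* Affinity in (a) follows by backward induction. The values at the core states lie in $[0,1]$, so each slope has magnitude at most $128$ and the intercept at most $1+128D$.

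For (b), put $\sigma_i=128(z_i-z_i^0)$. Then $z$ is the affine combination of the core vectors with coefficients $1-\sum_i\sigma_i,\sigma_1,\dots,\sigma_D$. Their $\ell_1$-norm is at most $1+256D\le\Lambda$. Affine maps preserve this combination. ∎

#### 4.2.2 Design of the MDP Structure

Set
$$\rho=\frac1{16},\qquad \lambda=\frac1{10^5n^3},\qquad K=\frac5\lambda,\qquad \mu=\frac{36\lambda^2n}{\rho},\qquad \mu'=\frac{2\lambda}{\rho}.$$

**Registers.** For each $j\in[n]$ and $b\in\{0,1\}$ there are *old tickets* $t_{j,b}$, *new tickets* $t'_{j,b}$ and a *stake* $u_{j,b}$. There is also a *purse* $p$, so $D=6n+1$.

At the base point, all tickets equal $1/4$, all stakes are $0$, and $p=1/128$. The initial state is the same except that all old tickets equal $1$.

**Claims.** Let $J$ be a set of at most three variables. To *claim* the values $(b_j)_{j\in J}$ *at rate* $\nu$ is to perform the simultaneous updates
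$$p\leftarrow p-\lambda\sum_{j\in J}u_{j,1-b_j},\qquad u_{j,b_j}\leftarrow p,\quad u_{j,1-b_j}\leftarrow0,\quad t'_{j,b_j}\leftarrow t'_{j,b_j}+\nu p\quad(j\in J).$$
The agent receives the payment $-\rho\nu p|J|$. All right-hand sides, including the payment, use the values before the update.

**Trials.** The trial of $(i,\beta)\in[n]\times\{0,1\}$ has four parts.

1. *Opening* (one stage). Set $p\leftarrow t_{i,\beta}$ and set all stakes to $0$.
2. *$K$ sweeps* ($m+1$ stages each). A sweep visits the equations in order. At each equation, the action $a\in\{1,2,3\}$ names the true literal. The resulting values of the three variables are claimed at rate $\mu$. The last stage of the sweep claims $x_i=\beta$ at rate $0$, whatever the action.
3. *Closing* ($n$ stages). Stage $j$ claims $x_j=\mathbf 1[a=1]$ at rate $\mu'$.
4. *Verdict* (one stage). Action 1 *collects*: the payment is $p-\rho/4$, and $t'_{i,\beta}$ increases by $1/4$. The other actions do nothing.

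The stakes of variable $j$ are *live* from the end of the opening until closing stage $j$ has been played. Only live stakes are ever read.

**Rounds.** There are $n$ rounds, numbered $k=0,\dots,n-1$. A round consists of all $2n$ trials, followed by a *rollover* stage. The rollover sets $t\leftarrow t'$ and resets every new ticket to $1/4$. Openings and rollovers ignore the action and pay nothing.

**Terminal Stage.** The last stage is given round number $k=n$. The simulator draws $x\in\{0,1\}^n$ uniformly. It pays $2^n\sum_jt_{j,x_j}$ if $x$ solves $E$, and $0$ otherwise. If $w$ is the unique solution, the mean payment is $\sum_jt_{j,w_j}$.

**Rewards.** At a stage $h$ in round $k$, the reward is
$$\frac{\rho^k}{3n}\,(\text{payment}+o_h).$$
The offset $o_h$ is $\rho\nu|J|$ at a claim, $\rho/4$ at a verdict, and $0$ elsewhere. It depends only on the stage and serves to make rewards nonnegative. Let $B$ be the total contribution of the offsets to an episode from $s_1$.

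The horizon is $O(n\cdot n\cdot Kn)=O(n^6)$. Registers are rationals of polynomial bit length, and the MDP can be simulated exactly in polynomial time from $E$.

**Lemma 4.2 (Invariants).** *The following hold at every state.*

*(a) All registers lie in $[0,1]$, all tickets are at least $1/4$, and $p>0$.*

*(b) Every live stake is at most $(1+36\lambda n)p\le2p$.*

*(c) If no solution of $E$ has $x_i=\beta$, then $p\le\rho/4$ at the verdict of trial $(i,\beta)$.*

*Proof.* We prove (a) and (b) by induction along a history. Both hold at $s_1$ and at the core states. If they hold at all earlier states, then every claim so far has multiplied the purse by a factor in $[1-6\lambda,1]$. An opening sets the purse to a value in $[1/4,1]$. So $p\in(0,1]$, and the stakes lie in $[0,1]$.

The total amount of tickets bought through claims in one round is at most
$$2n\,(3Km\mu+n\mu')\le 32n\,(540\lambda n^2+2\lambda n)\le\tfrac14. \tag{1}$$
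A new-ticket register starts at no more than $1/4+1/128$ and gains at most $1/4$ from verdicts. Hence it stays in $[1/4,1]$, which proves (a).

Every variable is claimed in every sweep. So a nonzero live stake was set, or inherited from a core state, at most $m+1+n\le3n$ stages ago in the same trial. It is at most the purse at that time. That purse is at most
$$(1-6\lambda)^{-3n}p\le\frac{p}{1-18\lambda n}\le(1+36\lambda n)p,$$
which proves (b).

For (c), first suppose the history starts at a core state after the opening of this trial. Then the purse starts at no more than $1/64=\rho/4$ and does not increase.

Otherwise the history contains all $K$ sweeps. The claims of one sweep cannot all agree, since they would form a solution with $x_i=\beta$. So some variable receives two consecutive claims in that sweep with different values. The first leaves a stake at least as large as any later purse of the trial. The second therefore multiplies the purse by at most $1-\lambda$. After $K$ sweeps, $p\le(1-\lambda)^K\le e^{-5}<1/64$. ∎

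By (a), rewards are nonnegative. By (1), the offsets of one round sum to at most $\rho(n/2+1/4)\le\rho n$. The payments of one round sum to at most $2n$. So every return is at most
$$\frac{2+\rho}{3(1-\rho)}+\frac{8^{-n}}3<1.$$

#### 4.2.3 Design of the Features

Define $\tau(s)$ and $g(s,a)$ as follows, where $(b_j)$ are the values claimed under action $a$.

| Stage | $\tau(s)$ | $g(s,a)$ |
|---|---|---|
| claim | $p$ | $\lambda\sum_{j\in J}u_{j,1-b_j}$ |
| verdict | $1$ | $p\cdot\mathbf 1[a=1]$ |
| other | $1$ | $0$ |

Lemma 4.2 gives $0\le g\le\tau\le1$ and $\tau>0$. With $e_a\in\mathbb R^3$, set
$$\phi(s,a)=\big(1,\ z,\ \tau(s)\,e_a,\ g(s,a)\big),\qquad d=6n+6.$$
Lemma 4.1(b) supplies a core set.

**Proposition 4.1.** *The set $\Pi^g(\phi^-)$ consists exactly of the deterministic blind policies. Every blind policy is realizable with polynomially bounded weights.*

*Proof.* The only block of $\phi^-$ that depends on the action is $\tau(s)e_a$. Since $\tau>0$, a greedy policy selects the action with the largest weight in this block, whatever the state. Every action sequence arises in this way.

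At each stage, the update has the form
$$z\ \mapsto\ A(z)+\tau(s)\,y_a+g(s,a)\,y, \tag{2}$$
where $A$ is affine and independent of the action, and $y_1,y_2,y_3,y$ are fixed vectors. At a claim, $A$ clears the stakes of $J$, the vector $y_a$ writes the new stakes and tickets, and $y$ subtracts from the purse. At a verdict, $y_1$ adds the new ticket. The other stages ignore the action.

The mean reward has the same form as (2). By Lemma 4.1(a), $v^\pi$ is affine in the next register vector. Hence $q^\pi(s,a)=\bar r(s,a)+v^\pi(s')$ is linear in $\phi(s,a)$. All coefficients in (2) and in the mean reward are $O(1)$, so the weights are polynomially bounded. ∎

### 4.3 An In-depth Look at Step-2: Optimality of the Truthful Policy

Suppose $w$ is the unique solution of $E$. Call trial $(i,\beta)$ *true* if $w_i=\beta$, and *false* otherwise. The *truthful policy* $\pi_w$ claims the values of $w$ whenever it has a choice, and collects exactly in the true trials. It is blind.

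**Proposition 4.2.** *The policy $\pi_w$ is optimal everywhere, and $v^*(s_1)\ge B+1/3$.*

*Proof.* For a state in a round $k<n$, let $U$ be the set of $j$ such that trial $(j,w_j)$ has not yet been opened in this round. Let $\chi=1$ if a true trial has been opened and its verdict has not yet been played, and $\chi=0$ otherwise. Both depend only on the stage. Define
$$W(s)=\sum_{j\in U}t_{j,w_j}+\chi\Big(p-\lambda\sum_{j\text{ live}}u_{j,1-w_j}\Big)+\rho\sum_{j}t'_{j,w_j}.$$
At the terminal stage, put $W(s)=\sum_jt_{j,w_j}$.

For a step inside a trial, let $\Delta=\text{payment}+W(s')-W(s)$. We show that $\Delta\le0$, with equality for the action of $\pi_w$.

*Opening.* In a true trial, $t_{i,\beta}$ moves from the first sum into the purse, and the stakes are zero. In a false trial, no term of $W$ changes. So $\Delta=0$.

*Claims in a false trial.* Only the ticket purchases matter. A correct value contributes $-\rho\nu p+\rho\nu p=0$. An incorrect value contributes $-\rho\nu p\le0$. The forced claim $x_i=\beta$ has rate $0$ and contributes $0$.

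*Claims in a true trial.* Here $\Delta$ is a sum of contributions from the variables $j\in J$. Suppose $b_j=w_j$, as is always the case for the forced claim. The purse loses $\lambda u_{j,1-w_j}$, and the same amount leaves the subtracted sum in $W$. The purchase is neutral, so the contribution is $0$.

Now suppose $b_j\ne w_j$. In a sweep, the stake $u_{j,1-w_j}$ is replaced by $p$. By Lemma 4.2(b), the contribution is
$$-\lambda u_{j,w_j}+\lambda\,(u_{j,1-w_j}-p)-\rho\mu p\ \le\ (36\lambda^2n-\rho\mu)\,p=0.$$
In the closing, the stakes of $j$ cease to be live, and the contribution is
$$-\lambda u_{j,w_j}+\lambda u_{j,1-w_j}-\rho\mu'p\ \le\ (2\lambda-\rho\mu')\,p=0.$$

*Verdict.* No stake is live. In a true trial, collecting gives $\Delta=(p-\rho/4)-p+\rho/4=0$, and declining gives $\Delta=-p$. In a false trial, declining gives $\Delta=0$, and collecting gives $\Delta=p-\rho/4$. This is at most $0$ by Lemma 4.2(c), because $w$ is the only solution.

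Now put $V(s)=\rho^kW(s)/(3n)$ in round $k$, and $V=0$ after the episode ends. A rollover raises $V$ by the constant $\rho^{k+2}/12$, except that the last rollover leaves it unchanged. At the terminal stage, the mean reward equals $V(s)$.

Hence there are constants $\gamma_h$ with $\sum_h\gamma_h\ge B$ such that
$$\bar r(s,a)+V(s')\le V(s)+\gamma_h\qquad\text{for all }s\in\mathcal S_h\text{ and all }a,$$
with equality when $a=\pi_w(s)$. Summing along trajectories gives
$$v^*(s)=v^{\pi_w}(s)=V(s)+\sum_{h'\ge h}\gamma_{h'}.$$
Finally, $W(s_1)\ge n$, so $V(s_1)\ge1/3$. ∎

### 4.4 An In-depth Look at Step-3: Algorithmic Connection

Given $E$, run the RL algorithm on $M_E$. Simulate its output policy for 30 episodes, and answer "Yes" if some return exceeds $B$. Answer "No" otherwise, and also if the algorithm or its policy exceeds the time bound.

If $E$ has no solution, every payment is at most $0$ by Lemma 4.2(c). Every return is then at most $B$, and the answer is "No".

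If $E$ has one solution, Propositions 4.1 and 4.2 show that $M_E$ satisfies the promise and has the properties listed in Theorem 3.1. With probability $9/10$, the output policy has value at least $B+1/12$. Returns are at most $1$, so each episode then exceeds $B$ with probability at least $1/12$. The answer is "Yes" with probability at least $\frac9{10}\big(1-(11/12)^{30}\big)>\frac23$.

An RL algorithm with running time $T$ thus solves the problem of Lemma 2.1 in time $T\cdot\mathrm{poly}(n)$. Since $d=6n+6$ and $H=O(n^6)$, Theorem 3.1 follows. ∎

*Proof of Corollary 3.1.* Multiply the last coordinate of $\phi$ by $\eta=2^{-d}/(2H)$. This preserves realizability and the core set.

At a given stage, let $\zeta_1,\zeta_2,\zeta_3$ be the policy weights on $\tau e_a$, and let $\zeta_0$ be the weight on $\eta g$. Since $0\le g\le\tau$, the greedy action is $\arg\max_a\zeta_a$ in every state whenever
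$$|\zeta_a-\zeta_{a'}|>\eta|\zeta_0|\qquad\text{for all }a\ne a'.$$
For standard Gaussian weights, each difference has density at most $1/(2\sqrt\pi)$. So the condition fails with probability at most $3\eta\,\mathbb E|\zeta_0|/\sqrt\pi\le2\eta$.

The parameters that satisfy the condition at all stages therefore have measure at least $1-2^{-d}$. They induce exactly the deterministic blind policies, so the same reduction applies. ∎

## 5 Conclusion and Future Work

For greedy policy sets with stage-dependent weights and a given core set, partial $q^\pi$-realizability has a sharp computational boundary under rETH. It is tractable when the policies use all the value features. It needs exponential time when they omit one, even if the optimal policy remains in the set.

Three cases remain open. We do not know whether one omitted feature gives hardness with two actions, or for softmax sets. We also do not know whether a single family of instances can be tight in both $d$ and $H$.

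## A Extended Discussion of Related Work

The table compares lower bounds under rETH. All use deterministic transitions.

| Work | Linear value functions | Actions | Lower bound |
|---|---|---|---|
| [KLLM22] | $q^*,v^*$ | 2 | quasi-polynomial in $d$ |
| [KLL+23] | $q^*,v^*$ | 3 | $\exp\tilde\Omega(\min(d,H)^{1/4})$ |
| [KLL+23] | $q^*,v^*$ | 3 | $\exp\tilde\Omega(\sqrt H)$ for $d\ge H^{\log H}$ |
| [KT25] | blind policies | 2 | $\exp\tilde\Omega(d^{1/3})$ |
| Theorem 3.1 | $q^*,v^*$ and blind policies | 3 | $2^{\Omega(d)}$ for $H=O(d^6)$ |
| Theorem 3.2 | $q^*,v^*$ and blind policies | 2 | $2^{\Omega(\sqrt{H\log d})}$ for $d=H^3$ |

Kane et al. use one weight vector for all stages. Converting our instances to that convention multiplies the dimension by at most $H$. Theorem 3.2 therefore answers their question of whether the $\sqrt H$ exponent holds for $d=\mathrm{poly}(H)$. The exponent in Theorem 3.1 is claimed only for stage-dependent weights.

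Several ingredients come from earlier work. Hiding a secret behind geometrically shrinking values appears in [WAS21, WSG22]. Its combination with SAT and small terminal rewards is due to [KLLM22, KLL+23]. In their MDPs the optimal action depends on the state, and no realizable policy set is provided. Some randomness in the rewards is necessary, since fully deterministic episodic MDPs with linear $q^*$ can be solved efficiently [WV17].

Optimizing an action sequence for a switched linear system is NP-hard [PT87, WH18]. The link to small-space verifiers that read a proof in one pass, and the use of fingerprints by such verifiers, go back to [Lip90, Con93]. These results do not make one sequence optimal from all states. The tickets and trials are what achieve that here.

For sample complexity, [KLS25] study policy sets that contain an optimal policy and sets that are closed under improvement. Positive online results under stronger realizability or completeness assumptions include [WGS23, KZW26, Fan26].

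## B Proof of Lemma 2.1

Unique 3-SAT is 3-SAT under the promise of at most one solution. We use three published results.

- A randomized polynomial-time algorithm for Unique 3-SAT implies $\mathrm{NP}=\mathrm{RP}$ [VV86].
- If Unique 3-SAT has randomized $O(2^{\delta v})$-time algorithms for all $\delta>0$, then so does 3-SAT [CIKP08].
- For each $\delta>0$, a 3-CNF on $v$ variables can be written as a disjunction of at most $2^{\delta v}$ 3-CNFs on the same variables, each with $O_\delta(v)$ clauses, in time $2^{\delta v}\mathrm{poly}(v)$ [IPZ01].

Given a 3-CNF, add a tautological clause for each variable, and repeat literals so that every clause has three. Replace each clause $l_1\vee l_2\vee l_3$ by four equations in five new variables:
$$y_1+y_2+l_1=1,\qquad y_1+l_2+y_3=1,\qquad y_2+\bar l_2+y_4=1,\qquad y_1+\bar l_3+y_5=1.$$
For any values of $l_1,l_2$, the first three equations have exactly one solution, and in it $y_1=\bar l_1\wedge\bar l_2$. The fourth then has one solution if the clause is true and none otherwise. The result is an exact system with the same number of solutions as the formula. This proves the first claim.

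Now suppose the problem of Lemma 2.1 can be solved in time $O(2^{\alpha n})$ for every $\alpha>0$. Sparsify a Unique 3-SAT instance. Each piece has at most one solution and becomes an exact system with $O_\delta(v)$ variables. Choose $\alpha$ small enough and reduce the error by repetition. This solves Unique 3-SAT in time $2^{2\delta v}\mathrm{poly}(v)$ for every $\delta>0$, which contradicts rETH. ∎

## C Proof of Theorem 3.2

The upper bound is Proposition 3.2. For the lower bound, we redeem all tickets in a single pass by means of a fingerprint.

### C.1 Step-1: Polynomial Construction

Let $E$ be an exact system with $n$ large. Put $\rho=1/\lceil n^{1/4}\rceil$ and $R=\lceil 8n/\log_2n\rceil$, so that $\rho^R\le4^{-n}$. Choose a prime $Q\in[n^2/\rho,\,2n^2/\rho]$.

For $x\in\{0,1\}^n$ and $\xi\in\mathbb F_Q$, let $N_e(x)$ be the number of true literals in equation $e$, and write
$$P_x(\xi)=\sum_{e=1}^m\big(N_e(x)-1\big)\xi^{e-1}=f_0(\xi)+\sum_{i=1}^nx_if_i(\xi).$$
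If $x$ solves $E$, then $P_x=0$. Otherwise $P_x$ is a nonzero polynomial over $\mathbb F_Q$ and has fewer than $n$ roots.

We use a register MDP with actions $\{0,1\}$. Its registers are $t_{j,b}$ and $X_{\xi,r,j,b}$, where $\xi,r\in\mathbb F_Q$, $j\in[n]$ and $b\in\{0,1\}$. The base point is $0$. The initial state has $t=\mathbf 1$ and $X=0$. Each round $k=0,\dots,R-1$ has $n+2$ stages.

1. *Opening.* Set $X_{\xi,r,j,b}\leftarrow t_{j,b}\,\mathbf 1[r=f_0(\xi)]$.
2. *Claims $i=1,\dots,n$.* Under action $a$, move each entry $X_{\xi,r,j,b}$ from index $r$ to index $r+af_i(\xi)$. Erase the entries with $(j,b)=(i,1-a)$. Set $t_{i,a}\leftarrow1$ and $t_{i,1-a}\leftarrow0$.
3. *Payout.* Pay $Q^{-1}\sum_{\xi,j,b}X_{\xi,0,j,b}$.

The terminal stage is as in Section 4.2.2, with round number $R$. Rewards are payments multiplied by $\rho^k/(3n)$, with no offsets.

If a history contains the opening of a round and then claims $x$, the payout is
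$$\Pr_\xi[P_x(\xi)=0]\cdot\sum_jt_{j,x_j}, \tag{3}$$
where $t$ is taken at the opening. This is at most $n$. It is at most $n^2/Q\le\rho$ unless $x$ solves $E$. If instead the history starts at a core state after the opening, then at most one entry of $X$ is nonzero, and the payout is at most $1/Q\le\rho$.

All registers lie in $[0,1]$, and every return is at most $\frac13\big(\frac1{1-\rho}+2^{-n}\big)\le1$.

Take $\psi(s,a)=e_a$ and $\phi(s,a)=e_a\otimes(1,z)$. Then $\Pi^g(\psi)$ is the set of deterministic blind policies. By Lemma 4.1, every blind policy is realizable and a core set is explicit.

The horizon is $H=\Theta(n^2/\log n)$. The dimension is $O(nQ^2)=O(n^{5.5})$, so we can pad with zeros to $d=H^3$. Then $\sqrt{H\log d}=\Theta(n)$.

### C.2 Step-2: Optimality of the Truthful Policy

Let $w$ be the unique solution, and let $\pi_w$ play $w_i$ at claim $i$. From any state at claim $i$, compare the two actions, each followed by $\pi_w$.

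By (3), the next round pays $\sum_jt_{j,w_j}$. If the terminal stage comes next, it pays the same in expectation. Later payments do not depend on the present action. So the correct action gains exactly $\rho$ from the future, in units of the current round.

In the current round, the incorrect action leads to a payout of at most $\rho$, and the correct action to a payout of at least $0$. Thus $\pi_w$ is greedy with respect to its own action values at every state, and so it is optimal everywhere.

### C.3 Step-3: Algorithmic Connection

Put $B=\rho/3$. If $E$ has one solution, then $\pi_w$ receives $n$ in every round, so $v^*(s_1)\ge(1+\rho)/3=B+1/3$. If $E$ has none, every return is at most $\rho/(3n(1-\rho))\le B$. The test of Section 4.4 and Lemma 2.1 complete the proof. ∎

## D Proofs of the Upper Bounds

We use one observation about core sets. Suppose a linear function of $\phi$ is known to within $\eta$ on the core pairs of a stage. Fit weights that minimize the largest residual, by linear programming. The fit is within $2\eta$ of the function on the core pairs, and hence within $2\Lambda\eta$ on the whole stage.

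All estimates below are sample means. They hold simultaneously with probability $9/10$ by Hoeffding's inequality and a union bound.

*Proof of Proposition 3.1.* Work backward from $h=H$. The greedy rules already chosen for later stages determine a linear action-value function at stage $h$. Estimate it to within $\eta$ on the core pairs by rollouts, fit weights, and act greedily at stage $h$.

The resulting policy satisfies $\max_aq^\pi(s,a)-v^\pi(s)\le4\Lambda\eta$ at every state. Summing this along an optimal trajectory gives $v^*(s_1)-v^\pi(s_1)\le4H\Lambda\eta$. Take $\eta=\epsilon/(4H\Lambda)$. ∎

*Proof of Proposition 3.2.* For the first bound, divide the stages into blocks of length $L=\lceil\sqrt{H\log d}\,\rceil$ and work backward. From each core pair at the start $h$ of a block, enumerate the at most $\kappa^L$ continuations. Score each one by its reward in the block, estimated to within $\eta$, plus the fitted value of the pair it reaches at stage $h+L$. That value is zero beyond the horizon. Fit weights to the best scores.

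The uniform errors relative to $q^*$ satisfy $\mathrm{err}_h\le2\Lambda(\mathrm{err}_{h+L}+\eta)$. Hence $\mathrm{err}_h+\eta\le\Gamma\eta$, where $\Gamma=(2\Lambda+1)^{\lceil H/L\rceil}$. Starting at $s_1$ and choosing a best-scoring continuation in each block loses at most $2\Gamma\eta$ per block. Take $\eta=\epsilon/(2H\Gamma)$. The running time is
$$\kappa^L\,\mathrm{poly}(d,H,1/\eta)=\mathrm{poly}(d,1/\epsilon)\,2^{O(\sqrt{H\log d})}.$$

For the second bound, work forward with a list of action sequences from $s_1$. Define the *worth* of a sequence as its expected reward before its last state-action pair, plus $q^*$ at that pair. Extending every sequence by every action preserves the largest worth.

After each extension, compute a 2-approximate barycentric spanner of the features of the last pairs [AK08]. In this basis all coordinates lie in $[-2,2]$. Group the sequences by a grid of mesh $\eta/d$. Since $q^*\in[0,1]$ on the basis pairs, $q^*$ varies by at most $\eta$ within a cell. In each cell, keep the sequence with the largest past reward, estimated to within $\eta$.

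This leaves at most $(4d/\eta+1)^d$ sequences and lowers the largest worth by at most $3\eta$. At the end, estimate all returns to within $\eta$ and output the best sequence. The total loss is at most $(3H+2)\eta$, so $\eta=\epsilon/(5H)$ suffices. ∎
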